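\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.55cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\sE}{\mathsf E}
\newcommand{\sH}{\mathsf H}
\newcommand{\sR}{\mathsf R}
\newcommand{\dd}{\mathrm d}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
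\newcommand{\Div}{\operatorname{Div}}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\KL}{\mathrm{KL}}

\title{Accelerated Hessian-free Sampling for\\ Ill-conditioned Non-log-concave Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Log-concave targets with condition number $\kappa$ can be sampled at a cost proportional to $\sqrt\kappa$, whereas under isoperimetry alone $\Omega(\kappa)$ queries are necessary. We show that acceleration persists when the nonconvexity is moderate in an affine-invariant sense. For a bounded perturbation of an arbitrary convex potential, Lipschitz in the Hessian metric of that potential, we give a high-accuracy sampler that uses $\widetilde{\mathcal O}(\kappa^{1/2+o(1)}d^{1/4})$ first-order queries from a warm start. The perturbation need not be small, the negative curvature may be as large as the smoothness constant, and the decomposition is unknown to the algorithm. On the same class, Hessian-free high-resolution (HFHR) dynamics attains its convex decay rate up to a subpolynomial factor. Both results follow from a perturbation principle of Holley--Stroock type for the divergence equation, proved by a multiscale construction with Feynman--Kac weights. If Hessian--vector products and independent warm draws are available, $\widetilde{\mathcal O}(\sqrt\kappa\,d^{1/4})$ queries suffice for every unknown linear image of a well-conditioned measure satisfying a Poincar\'e inequality.
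\end{abstract}

\paragraph{Keywords.}
Hessian-free high-resolution; non-log-concave sampling; acceleration; query complexity; hypocoercivity; divergence equation.

\section{Introduction}

Let $\mu(\dd q)\propto e^{-U(q)}\dd q$ be a probability measure on $\R^d$. In Bayesian inference and machine learning one often has to sample from $\mu$ when the potential $U$ is both ill-conditioned and nonconvex. If $\mu$ satisfies a Poincar\'e inequality with constant $m$, overdamped Langevin dynamics relaxes at rate $m$. The \emph{Hessian-free high-resolution} (HFHR) dynamics of Li, Zha and Tao \cite{LZT},
\begin{equation}\label{eq:HFHR}
\begin{cases}
\dd q_t=(p_t-\alpha\nabla U(q_t))\,\dd t+\sqrt{2\alpha}\,\dd Z^q_t,\\
\dd p_t=(-\nabla U(q_t)-\gamma p_t)\,\dd t+\sqrt{2\gamma}\,\dd Z^p_t,
\end{cases}
\end{equation}
aims to improve this rate as Nesterov's method improves gradient descent. Here $Z^q,Z^p$ are independent Brownian motions, $\gamma>0$ and $\alpha\ge0$. The invariant law is $\pi=\mu\otimes\mathcal N(0,I)$, and $\alpha=0$ gives underdamped Langevin dynamics (ULD).

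For $\nabla^2U\succeq-KI$, under growth and compactness conditions, Lv, Wang, Wang and Zhu \cite[Theorem~3.1]{LWWZ} proved the $L^2(\pi)$ decay rate
\begin{equation}\label{eq:old}
\nu_{\alpha,\gamma}\ge c\min\Big\{\gamma,\ \alpha m+\frac{m\gamma}{(\sqrt m+\sqrt K+\gamma)^2}\Big\}.
\end{equation}
This extends the ULD estimate of Cao, Lu and Wang \cite{CLW}; see also \cite{EL,FLL}, and \cite{WWZ} for a coupling approach. For convex $U$ it gives the accelerated rate $\sqrt m$. However, a single double well in a stiff direction makes $K$ comparable to the smoothness constant $L$. For $\alpha\lesssim L^{-1/2}$, the bound is then at most of order $m/\sqrt L$. This corresponds to $\kappa=L/m$ steps of length $L^{-1/2}$, so the acceleration is lost. Li and Lu \cite{LL} recently obtained accelerated entropy decay for a nonconvex lattice field, under a smallness condition on the renormalized Hessian of the interaction.

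The same gap appears in query complexity. For strongly log-concave targets, the proximal bouncy particle sampler of Chen, Chewi, Lu and Zhang \cite{CCLZ} uses $\widetilde{\mathcal O}(\sqrt\kappa\,d^{1/4})$ queries from a warm start; see also \cite{YGC}. Under functional inequalities, the dimension dependence has improved greatly \cite{CCSW,FYC,GYH}, and \cite[Table~1]{ZS} records $\widetilde{\mathcal O}(\kappa d^{1/5})$ as the best high-accuracy bound under a log-Sobolev inequality. The linear dependence on $\kappa$ cannot be removed: Zhou and Suzuki \cite[Theorem~2]{ZS} proved an $\Omega(\kappa)$ lower bound for that class, even from a warm start.

We ask which non-log-concave targets still admit acceleration. The ratio $K/m$ compares the negative curvature in the stiffest direction with the confinement in the softest one, so a linear change of variables can multiply it by $\kappa$. We measure nonconvexity in ways that are insensitive to such changes.

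\paragraph{Contributions.}
\begin{itemize}
\item Let $U=V+W$, where $V$ is convex, $W$ is bounded and $\nabla W\nabla W^\top\preceq G^2\nabla^2V$. Theorem~\ref{thm:sampler} samples $\mu$ with $\widetilde{\mathcal O}(\kappa^{1/2+o(1)}d^{1/4})$ queries of $(U,\nabla U)$. Neither $G$ nor the oscillation of $W$ has to be small. The class contains all linear images of smooth potentials that are strongly convex outside a ball.
\item On this class, Theorem~\ref{thm:main} shows that \eqref{eq:old} holds with $K$ replaced by zero, up to a dimension-free subpolynomial factor. For $\alpha>0$ it needs no Euclidean bound on any derivative of $U$.
\item Both results rest on Theorem~\ref{thm:div}, which shows that solvability of the divergence equation with an $H^1$ bound survives such perturbations. We show that this property can replace convexity in both continuous and discrete time.
\item Theorem~\ref{thm:linear} treats every linear image of a well-conditioned measure, including targets with $2^d$ modes. It uses $\widetilde{\mathcal O}(\sqrt\kappa\,d^{1/4})$ first-order and Hessian--vector queries.
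\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:setup} gives the assumptions and examples. Section~\ref{sec:cont} treats the HFHR dynamics and the divergence equation, and Section~\ref{sec:disc} treats the algorithms. Section~\ref{sec:concl} concludes. Two technical points are proved in the appendices.

\section{Preliminaries and Assumptions}\label{sec:setup}

\paragraph{Notation.}
All potentials are $C^\infty$, and $c,C>0$ are universal constants. Unlabelled norms are $L^2$ norms, with the Frobenius norm on matrices, and $L^2_0$ is the mean-zero subspace. A Poincar\'e inequality with constant $m$ means $m\Var(\phi)\le\norm{\nabla\phi}^2$. We write
\[
\nabla^*\zeta=-\nabla\cdot\zeta+\nabla U\cdot\zeta,\qquad A=\nabla^*\nabla,\qquad
\norm h_{-1}=\sup_{\norm{\nabla\phi}\le1}\ip h\phi=\norm{A^{-1/2}h}.
\]
The space $C_c^\infty$ is dense in $H^1(\mu)$ and is a core for $A$ \cite[Section~3.2]{BGL}. Integration by parts gives Bochner's identity
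\begin{equation}\label{eq:bochner}
\norm{\nabla^*\zeta}^2=\int\big(\operatorname{tr}[(\nabla\zeta)^2]+\zeta^\top\nabla^2U\zeta\big)\dd\mu,\qquad\zeta\in C_c^\infty(\R^d;\R^d).
\end{equation}
It extends to $\zeta\in H^1(\mu)^d$ when $\nabla^2U$ is bounded. When $U$ is convex, it implies
\begin{equation}\label{eq:convex}
\norm{\nabla^2u}^2+\int\nabla u^\top\nabla^2U\nabla u\,\dd\mu\le\norm{Au}^2,\qquad u\in\Dom(A).
\end{equation}
Let $\Pi$ denote averaging over $p$. The generator of \eqref{eq:HFHR} is
\[
\cL=\nabla_p^*\nabla_q-\nabla_q^*\nabla_p-\alpha\nabla_q^*\nabla_q-\gamma\nabla_p^*\nabla_p .
\]
Its closure from $C_c^\infty(\R^{2d})$ generates the HFHR semigroup $S_t$ on $L^2(\pi)$; see Appendix~\ref{app:core}.

\begin{assumption}[Perturbation in the Hessian metric]\label{ass:pert}
$U=V+W$, where $V$ is convex and $\mu_0\propto e^{-V}$ satisfies a Poincar\'e inequality with constant $m$. For some $b\ge0$ and $G\ge1$,
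\begin{equation}\label{eq:pert}
\operatorname{osc}W\le b,\qquad
(v\cdot\nabla W(q))^2\le G^2\big(v^\top\nabla^2V(q)v+m|v|^2\big)\quad\text{for all }q,v .
\end{equation}
\end{assumption}

The term $m|v|^2$ only enlarges the class; without it, \eqref{eq:pert} is affine-invariant. By the Holley--Stroock principle \cite{HS}, $\mu$ satisfies a Poincar\'e inequality with constant $e^{-b}m$. We set
\[
D:=2+b+\log G,\qquad\omega(\Lambda):=D+\sqrt{D\log\Lambda}.
\]
For fixed $b$ and $G$, we have $e^{C\omega(\Lambda)}=\Lambda^{o(1)}$ as $\Lambda\to\infty$.

\begin{assumption}[Linear image of a well-conditioned measure]\label{ass:lin}
There are $\kappa_*\ge1$ and a symmetric matrix $M$ with $mI\preceq M\preceq LI$ such that
\[
-M\preceq\nabla^2U\preceq M,\qquad\Var_\mu(\phi)\le\kappa_*\norm{M^{-1/2}\nabla\phi}^2\quad\text{for all }\phi\in H^1(\mu).
\]
\end{assumption}

The two assumptions are used separately, and the second appears only in Theorem~\ref{thm:linear}. The algorithms know the scalar parameters, but not $V$, $W$ or $M$.

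\begin{remark}[Examples]\label{rem:examples}
(i) Let $U(q)=U_1(M^{1/2}q)$, where $\nabla^2U_1\succeq-K_1I$ everywhere and $\nabla^2U_1\succeq I$ outside $B(0,R_1)$. For $M=I$ this is a standard nonconvex class \cite{MCJ}. Put $s=(K_1+1)R_1$. Choose a smooth $\chi$ with $\chi'(r)=(K_1+1)r$ on $[0,R_1]$, $0\le\chi'\le2s$, $\chi''\ge-1/2$, and $\chi'=0$ on $[8s,\infty)$. Then $U_1+\chi(|\cdot|)$ is $\frac12$-strongly convex. Assumption~\ref{ass:pert} holds with $W=-\chi(|M^{1/2}q|)$, $m=\lambda_{\min}(M)/2$, $b=16s^2$ and $G=1+3s$. The constants $b,G$ depend on neither $M$ nor $d$.

(ii) The Hessian metric may vary with $q$. Let $V$ be a logistic regression potential with a Gaussian prior and arbitrary covariates $x_i$. Let $W=\Phi(\sigma(x_1\cdot q),\dots,\sigma(x_n\cdot q))$, where $\sigma$ is the sigmoid and $\Phi$ is smooth, bounded and $G$-Lipschitz. Then \eqref{eq:pert} holds because $(\sigma')^2\le\sigma'$.

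(iii) Let $U(q)=\sum_i\psi((M^{1/2}q)_i)$, where $\psi$ is a fixed double well with $|\psi''|\le1$ and $e^{-\psi}$ satisfies a Poincar\'e inequality. By tensorization, Assumption~\ref{ass:lin} holds with $\kappa_*$ independent of $M$ and $d$.
\end{remark}

\section{Continuous-Time Analysis}\label{sec:cont}

\subsection{Decay rate without a curvature penalty}

\begin{theorem}[$L^2$ decay for HFHR]\label{thm:main}
Suppose Assumption~\ref{ass:pert} holds. Let $\alpha\ge0$ and $\gamma>0$, and suppose that
\[
\Lambda:=2+\min\Big\{\frac{\norm{\nabla W}_\infty^2}{m},\ \frac1{\alpha\sqrt m}\Big\}
\]
is finite. Then $\norm{S_tf}\le\sqrt2\,e^{-\nu_{\alpha,\gamma}t}\norm f$ for every $f\in L^2_0(\pi)$, with
\begin{equation}\label{eq:rate}
\nu_{\alpha,\gamma}\ge e^{-C\omega(\Lambda)}\min\Big\{\gamma,\ \alpha m+\frac{m\gamma}{(\sqrt m+\gamma)^2}\Big\}.
\end{equation}
\end{theorem}

\begin{remark}[Comparison with \cite{LWWZ}]\label{rem:smooth}
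Suppose $\norm{\nabla^2U}_{\rm op}\le L$ and $\kappa=L/m\ge1$. Then $\nabla^2W\preceq LI$, and a gradient step on $W$ shows that $|\nabla W|^2\le2bL$. Hence $\Lambda\le2+2b\kappa$ and $\omega(2+2b\kappa)\le2\omega(\kappa)$. At $\gamma=\sqrt m$, the rate is at least $\sqrt m\,\kappa^{-o(1)}$ for every $\alpha$.

For example, take $U=\frac m2q_1^2+\frac12q_2^2+W_1(\sqrt m\,q_1,q_2)$ with $m\le1$, where $W_1\in C_c^\infty(\R^2)$ is fixed and $\partial_2^2W_1<-1$ somewhere. For $\alpha\le1$, the bound \eqref{eq:old} is $\mathcal O(m)$ at every friction, whereas \eqref{eq:rate} gives $m^{1/2+o(1)}$.
\end{remark}

\begin{remark}[Role of position diffusion]
Take $\gamma=\sqrt m$ and $\alpha=\epsilon/\sqrt m$. Direct coercivity gives a rate of order $\epsilon\sqrt m$. Theorem~\ref{thm:main} improves this to $\epsilon^{o(1)}\sqrt m$, even when $\nabla W$ is unbounded and $\nabla^2U$ is unbounded below.
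\end{remark}

Boundedness of $W$ alone is not enough, even with bounded derivatives.

\begin{proposition}[The gradient condition cannot be dropped]\label{prop:no}
Let $U(q)=mq^2/2+\cos q$ on $\R$, with $m\le c$, and let $\alpha=1$. For every $\gamma>0$, the norm of $S_t$ on $L_0^2(\pi)$ is at least $1-C\sqrt{mt}$.
\end{proposition}

\subsection{The divergence equation under perturbation}

\begin{definition}[Divergence property]
Let $B\ge1$ and $\theta\ge0$. The measure $\mu$ satisfies $\Div(B,\theta)$ if there is a linear map $T:L_0^2(\mu)\to H^1(\mu)^d$ such that, for all $h$ and all $\phi\in H^1(\mu)$,
\[
\norm{Th}\le B\norm h_{-1},\qquad\norm{\nabla Th}\le B\norm h,\qquad
|\ip{Th}{\nabla\phi}-\ip h\phi|\le\sqrt\theta\,\norm h\norm{\nabla\phi}.
\]
\end{definition}

For $\theta=0$ the last condition reads $\nabla^*Th=h$. Such Bogovski\u\i{} operators are used in kinetic theory in \cite{DHHM}, and \cite{CLW,LWWZ} use a space--time version. By \eqref{eq:convex}, a log-concave measure satisfies $\Div(1,0)$ with $T=\nabla A^{-1}$.

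\begin{theorem}[Perturbation principle]\label{thm:div}
Suppose Assumption~\ref{ass:pert} holds. Let $\Lambda\ge2$ and $B=e^{C\omega(\Lambda)}$. Then $\mu$ satisfies $\Div(B,B^2/(\Lambda m))$. If $\norm{\nabla W}_\infty^2\le\Lambda m$, it satisfies $\Div(B,0)$.
\end{theorem}

For the rest of this subsection, norms refer to $\mu_0$, and $\nabla_0^*$, $A_0$ are the operators associated with $\mu_0$. Normalize $0\le W\le b$ and set
\[
a:=e^{-W},\qquad\beta:=e^b,\qquad\Gamma:=4\beta^2G .
\]
We have to solve $\nabla_0^*(a\zeta)=ah$. The field $a^{-1}\nabla A_0^{-1}(ah)$ is a solution, but its gradient contains the large factor $\norm{\nabla W}_\infty/\sqrt m$. As in a paraproduct \cite{Bony}, we instead multiply each spectral block by a smoothed version of $a^{-1}$. The smoothing is chosen so that the error lies almost entirely at higher frequencies, which makes the resulting system nearly triangular. The smoothed weight solves an equation of the same form as the landscape equation of \cite{FM}.

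\begin{lemma}[Feynman--Kac weights]\label{lem:weights}
For $0<t\le1/m$, let $w=(a+tA_0)^{-1}1$. Then $w\in C^1$, $1\le w\le\beta$ and $|\nabla w|\le\Gamma/(2\sqrt t)$. Moreover, for $u,f\in\Dom(A_0)$,
\begin{align}
\norm{\nabla_0^*((aw-1)\nabla u)}&\le\Gamma\norm{A_0u},\label{eq:w1}\\
|\ip{(aw-1)\nabla u}{\nabla f}|&\le\tfrac12\Gamma\sqrt t\,\big(\norm{A_0u}\norm{\nabla f}+\norm{\nabla u}\norm{A_0f}\big).\label{eq:w2}
\end{align}
\end{lemma}

The essential point is that \eqref{eq:w1} is uniform in $t$.

\begin{proof}
Let $\dd X_s=-\nabla V(X_s)\dd s+\sqrt2\,\dd Z_s$ with $X_0=x$. By convexity this diffusion does not explode, and its semigroup is $e^{-sA_0}$. The Feynman--Kac formula gives
\[
w(x)=\frac1t\int_0^\infty\E\exp\Big(-\frac1t\int_0^sa(X_r)\,\dd r\Big)\dd s .
\]
Since $\beta^{-1}\le a\le1$, we have $1\le w\le\beta$. The noise is additive, so $X_s$ is a smooth function of $x$. Its Jacobian $J_s$ satisfies
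\[
\frac{\dd}{\dd s}|J_sv|^2=-2(J_sv)^\top\nabla^2V(X_s)J_sv\le0 .
\]
By \eqref{eq:pert} and the Cauchy--Schwarz inequality,
\[
\int_0^s|\nabla a(X_r)\cdot J_rv|\,\dd r\le G\sqrt{s\,Y_s(x,v)},\qquad
Y_s(x,v):=\frac{|v|^2-|J_sv|^2}2+ms|v|^2 .
\]
The deterministic bound $Y_s\le(\frac12+ms)|v|^2$ justifies differentiation under the expectation. Thus $w\in C^1$ and
\begin{equation}\label{eq:gradw}
|v\cdot\nabla w(x)|\le\frac G{t^2}\int_0^\infty e^{-s/(\beta t)}\sqrt{s\,\E Y_s(x,v)}\,\dd s .
\end{equation}
The same bound gives $|\nabla w|\le G(\beta^{3/2}t^{-1/2}+\beta^2\sqrt m)\le\Gamma/(2\sqrt t)$.

By the core property, it suffices to prove \eqref{eq:w1} and \eqref{eq:w2} for $u,f\in C_c^\infty$. We have
\[
|J_s\nabla u(x)|^2\ge2\nabla u(X_s)\cdot J_s\nabla u(x)-|\nabla u(X_s)|^2,
\qquad\E[J_s^\top\nabla u(X_s)]=\nabla e^{-sA_0}u(x).
\]
Stationarity of $\mu_0$ and the spectral theorem therefore give
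\[
\int\E|J_s\nabla u(x)|^2\,\dd\mu_0\ge2\ip{A_0e^{-sA_0}u}{u}-\norm{\nabla u}^2\ge\norm{\nabla u}^2-2s\norm{A_0u}^2 .
\]
Since $m\norm{\nabla u}^2\le\norm{A_0u}^2$, it follows that $\int\E Y_s(x,\nabla u(x))\,\dd\mu_0\le2s\norm{A_0u}^2$. Minkowski's inequality in \eqref{eq:gradw} yields
\[
\norm{\nabla w\cdot\nabla u}\le\sqrt2\,\beta^2G\norm{A_0u}.
\]
Also $\norm{\nabla W\cdot\nabla u}\le\sqrt2\,G\norm{A_0u}$, by \eqref{eq:pert} and \eqref{eq:convex}. Now \eqref{eq:w1} follows from
\[
\nabla_0^*((aw-1)\nabla u)=(aw-1)A_0u-a\nabla w\cdot\nabla u+aw\nabla W\cdot\nabla u .
\]
Finally, $aw-1=-tA_0w$, so the left side of \eqref{eq:w2} equals $t|\ip{\nabla w}{\nabla(\nabla u\cdot\nabla f)}|$. The bound on $|\nabla w|$ and \eqref{eq:convex} give \eqref{eq:w2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
Fix an integer $n\ge1$ and set
\[
\varrho=\Lambda^{1/(2n)},\qquad\lambda_k=m\varrho^{2k},\qquad
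\sigma=2n\Gamma\varrho(1+\Gamma)^n,\qquad t_k=\frac1{\sigma^2\lambda_{k+1}} .
\]
On $L_0^2(\mu_0)$, let $E_k$ be the spectral projection of $A_0$ onto $[\lambda_k,\lambda_{k+1})$ for $0\le k<n$, and onto $[\Lambda m,\infty)$ for $k=n$. These projections sum to the identity. Let $w_k$ be the weight of Lemma~\ref{lem:weights} at $t=t_k$. For $g\in L_0^2(\mu_0)$, put
\[
u_k=A_0^{-1}E_kg,\qquad R_kg=\nabla_0^*((aw_k-1)\nabla u_k),\qquad R=\sum_{k<n}R_k .
\]
Then
\begin{equation}\label{eq:parametrix}
\nabla_0^*\big(a(\zeta+\zeta')\big)=(I+R)g,\qquad\text{where}\quad
\zeta=\sum_{k<n}w_k\nabla u_k,\quad\zeta'=a^{-1}\nabla u_n .
\end{equation}

\emph{Inversion of $I+R$.}
All operator bounds in this step hold both for $\norm\cdot$ and for $\norm\cdot_{-1}$. Each $R_k$ has norm at most $\Gamma$. For the first norm this is \eqref{eq:w1}. For the second it follows from $|aw_k-1|\le\beta$ and $\norm{\nabla u_k}=\norm{E_kg}_{-1}$.

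If $f=E_{\le k}f$, then $f$ and $u_k$ both have spectrum below $\lambda_{k+1}$. Hence \eqref{eq:w2} gives
\[
|\ip{R_kg}f|\le\frac\Gamma\sigma\norm{\nabla u_k}\norm{\nabla f}\le\frac{\Gamma\varrho}\sigma\norm g\norm f .
\]
Therefore $R':=\sum_{k<n}E_{\le k}R_k$ has norm at most $n\Gamma\varrho/\sigma=\frac12(1+\Gamma)^{-n}$.

The remaining part of $R$ is $N=\sum_{k<n}N_k$, where $N_k=E_{>k}R_kE_k$. Since $N_jN_k=0$ for $j\le k$,
\[
I+N=(I+N_0)\cdots(I+N_{n-1}),\qquad(I+N)^{-1}=(I-N_{n-1})\cdots(I-N_0).
\]
This inverse has norm at most $(1+\Gamma)^n$. By a Neumann series, $I+R=I+N+R'$ has an inverse of norm at most $2(1+\Gamma)^n$.

\emph{Estimates for the field.}
Given $h\in L_0^2(\mu)$, we have $ah\in L_0^2(\mu_0)$, and we take $g=(I+R)^{-1}(ah)$. Then \eqref{eq:parametrix} says that $\nabla^*(\zeta+\zeta')=h$. Lemma~\ref{lem:weights} and \eqref{eq:convex} give
\begin{gather*}
\norm\zeta+\norm{\zeta'}\le(n+1)\beta\norm g_{-1},\qquad\norm{\nabla\zeta}\le n\Gamma\sigma\varrho\norm g,\\
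\norm{\zeta'}\le\frac{\beta\norm g}{\sqrt{\Lambda m}},\qquad
\norm{\nabla\zeta'}\le\beta\Big(1+\frac{\norm{\nabla W}_\infty}{\sqrt{\Lambda m}}\Big)\norm g .
\end{gather*}
Passing between $\mu_0$ and $\mu$ costs at most a fixed power of $\beta$. Take $Th=\zeta$ for the first assertion and $Th=\zeta+\zeta'$ for the second. Both assertions then hold with
\[
B=\Gamma^{Cn}\varrho^2=\Gamma^{Cn}\Lambda^{1/n}.
\]
Since $\log\Gamma\le2D$, the choice $n=\lceil\sqrt{(\log\Lambda)/D}\,\rceil$ completes the proof.
\end{proof}

\subsection{Proofs of the main results}

We use a modified norm as in \cite{DMS,FLL}, with the corrector built from $T$. Position diffusion absorbs the defect $\theta$.

\begin{proposition}[Decay from the divergence property]\label{prop:decay}
Suppose $\mu$ satisfies $\Div(B,\theta)$ and a Poincar\'e inequality with constant $m$. With the convention $0/0=0$, suppose that
\[
\tau:=B^2\Big(\frac1\gamma+\frac\gamma m+\alpha\Big)+\frac\theta\alpha
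\]
is finite. Then $\norm{S_tf}\le\sqrt2\,e^{-t/(16\tau)}\norm f$ for $f\in L^2_0(\pi)$.
\end{proposition}

\begin{proof}
Put $h=\Pi f$, $j=\Pi(pf)$, $\zeta=Th$ and $\cC(f)=\ip j\zeta$. Then $|\cC(f)|\le Bm^{-1/2}\norm f^2\le\tau\norm f^2$. Let $f$ be a $C_c^\infty$ function minus its mean, so that $j=\Pi\nabla_pf$. Write
\[
\cD=\alpha\norm{\nabla_qf}^2+\gamma\norm{\nabla_pf}^2=-\ip f{\cL f},\qquad X=\norm{\nabla_pf}+\alpha\norm{\nabla_qf}.
\]
The derivative of $\cC$ in the direction $\cL f$ is $\dot\cC=\ip{\cL f}{p\cdot\zeta}+\ip j{T\Pi\cL f}$. Since $\Pi\cL f=-\nabla^*(j+\alpha\nabla h)$, we have $\norm{\Pi\cL f}_{-1}\le X$. Moreover,
\[
\ip{\cL f}{p\cdot\zeta}=\ip{\nabla h}\zeta-\ip{\nabla_pf+\alpha\nabla_qf}{\nabla_q(p\cdot\zeta)}-\gamma\ip j\zeta,
\]
and $\norm{\nabla_q(p\cdot\zeta)}=\norm{\nabla\zeta}$. Consequently,
\[
\dot\cC\ge\norm h^2-\norm h\Big(\sqrt\theta\norm{\nabla_qf}+BX+\frac{B\gamma}{\sqrt m}\norm{\nabla_pf}\Big)-BX^2 .
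\]
Each term in the parentheses is at most $\sqrt{\tau\cD}$. The Gaussian Poincar\'e inequality gives $\norm{f-h}^2\le\tau\cD$. Thus $\dot\cC\ge\frac12\norm f^2-6\tau\cD$.

The bounded quadratic form $\cH=3\tau\norm f^2-\cC$ lies between $2\tau\norm f^2$ and $4\tau\norm f^2$, and $\dot\cH\le-\frac12\norm f^2\le-\cH/(8\tau)$. This inequality extends from the core to the domain of $\cL$. Gr\"onwall's inequality and density finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r_0=m\gamma/(\sqrt m+\gamma)^2$, so that $r_0^{-1}=1/\gamma+2/\sqrt m+\gamma/m$. Theorem~\ref{thm:div} gives $\Div(B,\theta)$ with $B=e^{C\omega(\Lambda)}$ and $\theta/\alpha\le B^2/\sqrt m$. Proposition~\ref{prop:decay}, with Poincar\'e constant $e^{-b}m$, applies with $\tau\le e^bB^2(r_0^{-1}+\alpha)$.

As in \cite{LWWZ}, we combine this with the rate $e^{-b}\min\{\alpha m,\gamma\}$ given by the Poincar\'e inequality for $\pi$. If $\alpha\le r_0^{-1}$, the first rate is at least $r_0/(32e^bB^2)$. Otherwise $\min\{\alpha m,\gamma\}\ge r_0$, because $r_0\le\min\{\sqrt m,\gamma\}$. In both cases the better rate is at least
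\[
\frac{\max\{r_0,\min\{\alpha m,\gamma\}\}}{32e^bB^2}\ge\frac{\min\{\gamma,\alpha m+r_0\}}{64e^bB^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:no}]
Let $g$ be the odd function with $g'=\nabla^*(-\sin q)=\cos q+\sin^2q-mq\sin q$. Then $g=q(\frac12+m\cos q)+\mathcal O(1)$, so $g$ is centered, $\norm g^2\ge c/m$ and $\norm{g'}\le C$. For $f\in C_c^\infty$,
\[
|\ip{\cL f}g|=|\ip{\partial_qf}{p\sin q}-\ip{\partial_qf}{g'}|\le C\norm{\partial_qf}\le C\ip f{-\cL f}^{1/2}.
\]
This extends to the domain of $\cL$. Integration in time gives $|\ip{S_tf-f}g|\le C\sqrt t\,\norm f$, for all $f\in L^2(\pi)$ by density. Now take $f=g$.
\end{proof}

\section{Discrete-Time Analysis}\label{sec:disc}

Throughout this section $\norm{\nabla^2U}_{\rm op}\le L$, $\kappa=L/m\ge1$ and $0<\varepsilon\le1$. The initial law satisfies $\chi^2(\rho_0\Vert\mu)\le\chi_0^2$. A first-order query returns $(U(q),\nabla U(q))$. The notation $\widetilde{\mathcal O}$ hides powers of $\log(\kappa\kappa_*d(2+\chi_0)/\varepsilon)$, with $\kappa_*=1$ when it plays no role.

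\subsection{Query complexity bounds}

\begin{theorem}[Accelerated first-order sampling]\label{thm:sampler}
Suppose Assumption~\ref{ass:pert} holds. Given one draw from $\rho_0$, one can sample $\mu$ to total variation error $\varepsilon$ with an expected number of first-order queries at most
\[
e^{C\omega(\kappa)}\,\sqrt\kappa\,d^{1/4}\log^3\frac{\kappa d(2+\chi_0)}\varepsilon .
\]
\end{theorem}

\begin{theorem}[Arbitrary linear images]\label{thm:linear}
Suppose Assumption~\ref{ass:lin} holds. Given $\widetilde{\mathcal O}(\kappa_*^2)$ independent draws from $\rho_0$, one can sample $\mu$ to total variation error $\varepsilon$ with an expected number
\[
\widetilde{\mathcal O}\big(\kappa_*^{11/2}\sqrt\kappa\,d^{1/4}\big)
\]
of first-order queries and Hessian--vector products $\nabla^2U(q)v$.
\end{theorem}

\begin{remark}[Comparison with \cite{CCLZ} and \cite{ZS}]
For fixed $b,G$, Theorem~\ref{thm:sampler} matches the log-concave bound of \cite{CCLZ} up to $\kappa^{o(1)}$ and logarithms. For fixed $\kappa_*$, Theorem~\ref{thm:linear} matches it up to logarithms. Neither class contains the other with uniform constants: the first allows any convex potential, and the second allows nonconvexity that grows with $d$. There is no conflict with the lower bound of \cite{ZS}, which places no restriction on $b$, $G$ or $\kappa_*$.
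\end{remark}

\subsection{An exact kinetic chain}

In this subsection we assume only $\Div(B,0)$ and a Poincar\'e inequality with constant $m$. Let $\eta\le1/(4L)$ and $\delta=\sqrt{\eta m}\le1/2$. One step from $(q,p)$ to $(q',p')$ is defined as follows.
\begin{enumerate}
\item Set $y=q+\sqrt\eta\,p$ and draw $z\sim\mu^y\propto\exp(-U(z)-|z-y|^2/(2\eta))$.
\item With probability $\delta$, set $q'=z$. Otherwise draw $v\sim\mathcal N(0,I)$ and run
\[
\dot q=\sqrt\eta\,v,\qquad\dot v=-(q-y)/\sqrt\eta-\sqrt\eta\,\nabla U(z)
\]
for half a period, that is, up to the first positive zero $t_\star$ of the sine function. During this motion, reflect $v$ across $F^\perp$ at rate $(v\cdot F)_+$, where $F=\sqrt\eta(\nabla U(q)-\nabla U(z))$. Let $q'$ be the final position.
\item With probability $\delta$, draw $p'\sim\mathcal N(0,I)$. Otherwise set $p'=(q'-y)/\sqrt\eta$.
\end{enumerate}
This is the proximal bouncy particle sampler of \cite{CCLZ}, with a momentum refreshment added. Without bounces or resampling, it is a frozen-force Hamiltonian step of length $2\sqrt\eta$. Like HFHR, it dissipates in both position and momentum.

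The motion in step~2 is a boomerang process \cite{BGKR}. It stays on a bounded energy surface and, for each fixed $y,z$, preserves $\mu^y\otimes\mathcal N(0,I)$; this does not use convexity. Hence the chain preserves $\pi$.

\begin{proposition}[Contraction of the exact chain]\label{prop:chain}
Let $1+f_N$ be the density with respect to $\pi$ after $N$ steps. Then $\norm{f_N}\le2\exp(-c\delta N/B^2)\norm{f_0}$.
\end{proposition}

On $L^2(\pi)$, let $\sE=\E[\,\cdot\,|y]$ and let $\sR$ be the flip $p\mapsto-p$. Let $\sH$ be the transition operator of the half-period motion at fixed $y$, averaged over $z$ and $v$. It is a contraction with $\sH\sE=\sE\sH=\sE$. The Hessian of the potential of $\mu^y$ lies between $1/(2\eta)$ and $3/(2\eta)$, so
\begin{equation}\label{eq:condPI}
\Var(\phi(q)\,|\,y)\le2\eta\,\sE|\nabla\phi|^2 .
\end{equation}
Let $U_\eta$ be the potential of $y$. Differentiation of the Gaussian convolution gives
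\begin{equation}\label{eq:Ueta}
\nabla U_\eta=\sE\nabla U=\eta^{-1/2}\sE p,\qquad\nabla^2U_\eta=\sE\nabla^2U-\Cov(\nabla U\,|\,y).
\end{equation}
In particular $\nabla^2U_\eta$ is bounded.

\begin{lemma}[Discrete test function]\label{lem:test}
For $h\in L_0^2(\mu)$, let $\zeta=Th$, $u(y)=\sE\zeta$ and $g=g[h]=\nabla_p^*[u(q+\sqrt\eta\,p)]$. Then
\[
\Pi g=0,\qquad\sE g=\sqrt\eta\,\sE h,\qquad\norm g\le B\big(\norm h_{-1}+2\sqrt\eta\norm h\big).
\]
Moreover, $\sR g=-g+e_1$ and $\sH g=-g+2\sqrt\eta\,\sE h+e_2$, where
\[
\Pi e_1=\sE e_2=0,\qquad\norm{e_1}+\norm{e_2}\le CB\sqrt\eta\,\norm h .
\]
\end{lemma}

\begin{proof}
We have $\nabla u_i=\Cov(\zeta_i,q\,|\,y)/\eta$. Applying \eqref{eq:condPI} to both arguments gives $\norm{\nabla u}\le2\norm{\nabla\zeta}$. Identity \eqref{eq:bochner} for the Gaussian gives $\norm g^2\le\norm u^2+\eta\norm{\nabla u}^2$, which proves the bound on $g$.

For $\phi\in C_c^\infty$, we have $\E[u\cdot\nabla\phi(y)]=\E[\zeta\cdot\nabla\phi(y)]=\E[h\phi(y)]$. Thus $\nabla U_\eta\cdot u-\nabla\cdot u=\sE h$, and
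\begin{equation}\label{eq:g}
g=u\cdot\big(p-\sqrt\eta\,\nabla U_\eta(y)\big)+\sqrt\eta\,\sE h .
\end{equation}
Together with \eqref{eq:Ueta}, this identifies $\sE g$ and shows that $\sE e_2=0$.

Next, $e_1=\nabla_p^*[u(q+\sqrt\eta p)-u(q-\sqrt\eta p)]$. The field in brackets is odd in $p$. The Gaussian Bochner and Poincar\'e inequalities give $\norm{e_1}^2\le8\eta\norm{\nabla u}^2$. Both $g$ and $e_1$ lie in the range of $\nabla_p^*$, so $\Pi$ annihilates them.

To estimate $e_2$, set $p_t=(y-q_t)/\sqrt\eta$ and $n=F/|F|$, with $n=0$ if $F=0$. Between bounces, $\ddot p=-p+\sqrt\eta\,\nabla U(z)$. At a bounce, $\dot p=-v$ jumps by $2(v\cdot n)n$. Variation of constants gives
\[
p_{t_\star}+p_0=2\sqrt\eta\,\nabla U(z)+2\sum_{\text{bounces }t}\sin t\,(v_{t-}\cdot n_t)n_t .
\]
Average over $z$, compensate the jumps and use \eqref{eq:g}. This gives
\[
e_2=2\int_0^{t_\star}\sin t\;\E\big[(v_t\cdot n_t)_+^2\,u\cdot F_t\,\big|\,q,p\big]\dd t .
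\]
In stationarity, $q_t$ and $z$ are conditionally independent with law $\mu^y$, and $v_t$ is an independent Gaussian. Hence
\[
\norm{e_2}\le C\sqrt{\eta\mathcal V},\qquad\mathcal V:=\E\Var\big(u(y)\cdot\nabla U(q)\,\big|\,y\big)<\infty .
\]

It remains to bound $\mathcal V$ without using convexity. Write $H=\nabla^2U(q)$ and $\vartheta=\zeta-u$, so that $\norm\vartheta^2\le2\eta\norm{\nabla\zeta}^2$. By \eqref{eq:Ueta},
\[
\mathcal V=\E\,\zeta^\top H\zeta-\E\,u^\top\nabla^2U_\eta u-\E\,\vartheta^\top H\vartheta-2\E\,\vartheta^\top Hu .
\]
By \eqref{eq:bochner} for $U$ and for $U_\eta$, the first two terms sum to at most $\norm h^2+\norm{\nabla\zeta}^2+\norm{\nabla u}^2$. The third is at most $\norm{\nabla\zeta}^2$. For the last term, note that $Hu=\nabla_q(u\cdot\nabla U)$ at fixed $y$, and integrate by parts under $\mu^y$. By \eqref{eq:bochner}, the $\mu^y$-divergence of $\vartheta$ has mean square at most $\norm{\nabla\zeta}^2+\frac3{2\eta}\norm\vartheta^2\le4\norm{\nabla\zeta}^2$. Therefore $|\E\,\vartheta^\top Hu|\le2\norm{\nabla\zeta}\sqrt{\mathcal V}$. Altogether,
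\[
\mathcal V\le\norm h^2+6\norm{\nabla\zeta}^2+4\norm{\nabla\zeta}\sqrt{\mathcal V},
\]
which implies $\mathcal V\le CB^2\norm h^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
One step maps a centered density $f$ to $f'$, where
\[
\tilde f=\sE f+(1-\delta)\sH^*(f-\sE f),\qquad f'=\Pi\tilde f+(1-\delta)\sR(\tilde f-\Pi\tilde f).
\]
Put $\Delta^2=\norm{f-\sE f}^2+\norm{\tilde f-\Pi\tilde f}^2$, $h=\Pi f$ and $h'=\Pi f'$. Orthogonality and the triangle inequality give $\norm{f'}^2\le\norm f^2-\delta\Delta^2$ and
\begin{equation}\label{eq:close}
\norm{\tilde f-f}\le2\Delta,\quad\norm{f-h}\le3\Delta,\quad\norm{f-\sE h}\le4\Delta,\quad\norm{f'-h'}\le\Delta .
\end{equation}
Let $g=g[h]$ and $\cC(f)=\ip fg$. Since $2\sqrt\eta\le m^{-1/2}$, we have $\norm g\le2Bm^{-1/2}\norm f$. Lemma~\ref{lem:test} gives
\[
\ip{f'}g=(1-\delta)^2\ip f{g-e_2}-(1-\delta)(2-\delta)\sqrt\eta\,\ip f{\sE h}+(1-\delta)\ip{\tilde f}{e_1}.
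\]
Because $\Pi g=\Pi e_1=\sE e_2=0$, each of $\delta|\ip fg|$, $|\ip{\tilde f}{e_1}|$ and $|\ip f{e_2}|$ is at most $CB\sqrt\eta\,\Delta\norm f$. With \eqref{eq:close}, this yields
\[
\ip{f'-f}g\le\sqrt\eta\big(-\tfrac34\norm f^2+CB\Delta\norm f\big).
\]

Next, $h'-h=\Pi(\tilde f-f)$ and $\sE(\tilde f-f)=0$. Hence \eqref{eq:condPI} gives $\norm{h'-h}_{-1}\le C\sqrt\eta\,\Delta$, and therefore $|\ip{f'}{g[h'-h]}|\le CB\sqrt\eta\,\Delta^2$. Adding the two estimates,
\[
\cC(f')-\cC(f)\le\sqrt\eta\big(-\tfrac12\norm f^2+C_1B^2\Delta^2\big)
\]
for a universal $C_1\ge4$. Put $\tau=C_1B^2m^{-1/2}$. The form $\tau\norm f^2+\cC(f)$ lies between $\frac12\tau\norm f^2$ and $\frac32\tau\norm f^2$. It decreases by at least $\frac12\sqrt\eta\,\norm f^2$ at each step, which proves the claim.
\end{proof}

Appendix~\ref{app:impl} implements the chain and proves the following bound.

\begin{proposition}[Implementation]\label{prop:impl}
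Suppose $\mu$ satisfies $\Div(B,0)$ and a Poincar\'e inequality with constant $m$. Let $\ell=\lceil C\log(B\kappa d(2+\chi_0)/\varepsilon)\rceil$. From one draw of $\rho_0$, total variation error $\varepsilon$ is reached with $\mathcal O(B^2\sqrt\kappa\,d^{1/4}\ell^3)$ first-order queries in expectation. The cost bound holds whatever potential is supplied to the algorithm.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:sampler}]
By Remark~\ref{rem:smooth} and Theorem~\ref{thm:div} with $\Lambda=2+2b\kappa$, the measure $\mu$ satisfies $\Div(e^{C\omega(\kappa)},0)$. Apply Proposition~\ref{prop:impl} with Poincar\'e constant $e^{-b}m$.
\end{proof}

\subsection{Hessian-free preconditioning for linear images}

We now work under Assumption~\ref{ass:lin}. Individual Hessians are indefinite, but their mean under $\mu$ is the Fisher matrix, which is comparable to $M$. That matrix is used as a preconditioner in \cite{Tit}, and Hessian subsampling is standard in optimization \cite{RM}. The difficulty is that estimating it appears to require samples from $\mu$. We show that first-order stationarity in the sense of \cite{BCE} suffices to improve a given preconditioner by a factor of two.

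Let $P\succeq M$, and let $\Sigma$ be a symmetric matrix commuting with $P$ such that $\frac12P^{-1}\preceq\Sigma^2\preceq P^{-1}$. One step of the proximal sampler \cite{LST} in this metric is
\begin{equation}\label{eq:prox}
y=q+\Sigma\xi/\sqrt2,\qquad q'=y+\Sigma x,\qquad\xi\sim\mathcal N(0,I),\quad x\sim e^{-U(y+\Sigma x)-|x|^2},
\end{equation}
where the last density is understood up to normalization. This step preserves $\mu$. Let $\rho_i$ be the law after $i$ steps from $\rho_0$, and put
\[
R_0=1+\log(1+\chi_0^2),\qquad\Theta=C\kappa_*R_0^2,\qquad N=\lceil32\Theta R_0\rceil .
\]

\begin{lemma}[Mean Hessian before mixing]\label{lem:mean}
We have
\[
\frac1N\sum_{i=1}^N\int\nabla^2U\,\dd\rho_i\succeq\frac M{2\Theta}-\frac P{8\Theta}.
\]
\end{lemma}

\begin{proof}
Let $h_i=\dd\rho_i/\dd\mu$. Then $h_i(q)=\E\,g(q+\Sigma\xi/\sqrt2)$, where $g$ is the density of the preceding auxiliary point $y$ relative to its stationary law. Thus $h_i$ is smooth and positive, and $\Sigma\nabla h_i=\sqrt2\,\E[\xi g]$. Any law $\nu$ satisfies $|\E_\nu\xi|^2\le2\KL(\nu\Vert\mathcal N(0,I))$. Apply this to the Gaussian reweighted by $g$, integrate in $q$, and use data processing. We obtain
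\[
\mathcal I_i:=\int|\Sigma\nabla\log h_i|^2\dd\rho_i\le4\big(\KL(\rho_{i-1}\Vert\mu)-\KL(\rho_i\Vert\mu)\big).
\]
Hence $N^{-1}\sum_i\mathcal I_i\le4R_0/N\le1/(8\Theta)$.

Suppose $\kappa_*v^\top M^{-1}v=1$. The Poincar\'e inequality implies the tail bound $\mu(|v\cdot(q-\E_\mu q)|>t)\le Ce^{-ct}$ \cite[Section~4.4]{BGL}. Since $\norm{h_i}^2\le e^{R_0}$, the Cauchy--Schwarz inequality gives $\Var_{\rho_i}(v\cdot q)\le CR_0^2$. Thus $\Cov(\rho_i)\preceq\Theta M^{-1}$.

For arbitrary $v$, let $s=\partial_v\log\rho_i$ and $r=\partial_v\log h_i=s+\partial_vU$. Both lie in $L^2(\rho_i)$. Integration by parts gives
\[
\int\partial_v^2U\,\dd\rho_i=\int(s-r)s\,\dd\rho_i\ge\frac12\int s^2\dd\rho_i-\frac12\int r^2\dd\rho_i\ge\frac{v^\top Mv}{2\Theta}-\mathcal I_i\,v^\top Pv .
\]
The last step uses the Cram\'er--Rao inequality and $\Sigma^{-2}\preceq2P$. Averaging over $i$ proves the lemma.
\end{proof}

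\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Assume first that \eqref{eq:prox} is simulated exactly. Start from $P_0=LI$ and perform $J=\lceil\log_2(2\kappa)\rceil$ stages. Suppose inductively that $M\preceq P_j\preceq8\Theta LI$. Chebyshev approximation of $x^{-1/2}$ gives a polynomial $s$ of degree $\widetilde{\mathcal O}(\sqrt{\Theta\kappa})$ with $1/(2x)\le s(x)^2\le1/x$ on $[m,8\Theta L]$. Take $\Sigma=s(P_j)$.

Run $n=\lceil C\Theta^2\log(4dJ/\varepsilon)\rceil$ independent copies of \eqref{eq:prox} from fresh draws of $\rho_0$. Stop each at an independent uniform time in $\{1,\dots,N\}$, and let $\bar H$ be the average of the Hessians at the endpoints. Conjugated by $M^{-1/2}$, each Hessian has operator norm at most one. The matrix Hoeffding inequality \cite[Theorem~1.3]{Tro} gives $\bar H\succeq\E\bar H-M/(4\Theta)$, except with probability $de^{-cn/\Theta^2}\le\varepsilon/(4J)$. On this event, Lemma~\ref{lem:mean} shows that
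\[
P_{j+1}:=4\Theta\bar H+\tfrac12P_j\qquad\text{satisfies}\qquad M\preceq P_{j+1}\preceq4\Theta M+\tfrac12P_j .
\]
This closes the induction and gives $P_J\preceq(8\Theta+2^{-J}\kappa)M\preceq9\Theta M$.

For $\Sigma=s(P_J)$ we then have $\Var_\mu(\phi)\le18\Theta\kappa_*\norm{\Sigma\nabla\phi}^2$. Under a Poincar\'e inequality with constant $\lambda$, the proximal sampler with step $\eta$ contracts $\chi^2$ by the factor $(1+\lambda\eta)^{-2}$ \cite[Theorem~4]{CCSW}. A final run of $\widetilde{\mathcal O}(\Theta\kappa_*)$ steps from $\rho_0$ therefore has error at most $\varepsilon/4$. In total, $N_{\rm tot}=\widetilde{\mathcal O}(\kappa_*^3)$ steps are used.

It remains to draw $x$ in \eqref{eq:prox}. Its potential has Hessian between $I$ and $3I$, so Proposition~\ref{prop:impl} applies with $B=1$ and condition number $3$. We start it at $x=-\xi/\sqrt2$, which represents the current point $q$. Suppose $q\sim\rho_i$, and let $\chi_y^2$ be the $\chi^2$ divergence of this start given $y$. Then
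\[
\E\sqrt{1+\chi_y^2}=\E_\mu\sqrt{\E_\mu[h_i^2\,|\,y]}\le\sqrt{1+\chi_0^2}.
\]
By Markov's inequality, $\chi_y\le\sqrt{1+\chi_0^2}/\varepsilon'$ except with probability $\varepsilon'$. Thus $\widetilde{\mathcal O}(d^{1/4})$ inner queries produce a law within $2\varepsilon'$ of $\rho_{i+1}$. These errors add along a run, and only its endpoint is used. The choice $\varepsilon'=\varepsilon/(4N_{\rm tot})$ makes the total error at most $\varepsilon$.

Each inner query needs one first-order query and two products with $\Sigma$. Each product with $\Sigma$ needs $\widetilde{\mathcal O}(\sqrt{\kappa_*\kappa})$ products with $P_j$. Each of these needs at most $nJ=\widetilde{\mathcal O}(\kappa_*^2)$ Hessian--vector products at the stored endpoints. Multiplying these counts proves the theorem.
\end{proof}

\section{Conclusion}\label{sec:concl}

Square-root acceleration does not require log-concavity, nor negative curvature of order $m$. It survives bounded perturbations that are Lipschitz in the Hessian metric, for HFHR dynamics and for an implementable first-order sampler. With Hessian--vector products, it extends to all linear images of well-conditioned measures.

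Several questions remain open. We do not know whether the factor $e^{C\sqrt{D\log\kappa}}$ is necessary, or whether HFHR itself attains the square-root rate under Assumption~\ref{ass:lin} alone. The power of $\kappa_*$ has not been optimized, and the dimension dependence $d^{1/4}$ requires a warm start.

\appendix

\section{The HFHR Semigroup}\label{app:core}

The operator $\cL$ is dissipative on $C_c^\infty$. By the Lumer--Phillips theorem, it suffices to show that any $f\in L^2(\pi)$ orthogonal to $(1-\cL)C_c^\infty$ vanishes. Such an $f$ is smooth by H\"ormander's theorem. Let $\chi=\chi_1(q/r)\chi_1(p/s)$, where $\chi_1$ is a standard cutoff. Testing with $\chi^2f$ gives
\[
\norm{\chi f}^2+\gamma\norm{\nabla_p(\chi f)}^2\le\alpha\norm{f\nabla_q\chi}^2+\gamma\norm{f\nabla_p\chi}^2+\int f^2\chi\,(p\cdot\nabla_q\chi-\nabla U\cdot\nabla_p\chi)\,\dd\pi .
\]
Gaussian integration by parts gives $\norm{\,|p|\chi f}\le C_d(\norm{\chi f}+\norm{\nabla_p(\chi f)})$. The term containing $p\cdot\nabla_q\chi$ can therefore be absorbed, with remainder $\mathcal O(r^{-2})\norm f^2$. For fixed $r$, the terms containing $\nabla_p\chi$ vanish as $s\to\infty$. Letting $s\to\infty$ and then $r\to\infty$ gives $f=0$.

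The semigroup preserves means because $\int\cL\phi\,\dd\pi=0$ on the core. It is the only contraction semigroup whose generator extends $\cL$, so it agrees with the one constructed in \cite{LWWZ}.

\section{Implementation of the Chain}\label{app:impl}

We prove Proposition~\ref{prop:impl}. Take $\eta=c/(L\ell^2\sqrt d)$, and suppose first that $(q,p)\sim\pi$.

\paragraph{The conditional draw.}
We use the approximate rejection method of \cite{FYC}. The bound $\int e^{|\nabla U|^2/(4L)}\dd\mu\le2^{d/2}$ \cite[proof of Lemma~4.3]{LWWZ} shows that $|\nabla U(y)|^2\le CLd\ell$, except with probability $2e^{-\ell}$. For such $y$, put
\[
z(\xi)=y-\eta\nabla U(y)+\sqrt\eta\,\xi,\qquad\psi(\xi)=U(z(\xi))-\nabla U(y)\cdot z(\xi).
\]
Then $\mu^y$ is the law of $z(\xi)$ under the standard Gaussian reweighted by $e^{-\psi}$. Also $|\nabla\psi(\xi)|\le L\eta(C\sqrt{d\ell}+|\xi|)$. For independent standard Gaussians $\xi,\xi'$, let $X=\psi(\xi')-\psi(\xi)$. The Maurey--Pisier inequality \cite{Pis} gives
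\[
\E e^{\ell X}\le\E e^{2\ell^2|\nabla\psi(\xi)|^2}\le2
\]
when $c$ is small.

Accept $z(\xi)$ with probability $\min\{1,e^{X-1}\}$. Without the minimum, the accepted measure would be proportional to $\mu^y$, with mass at least $e^{-1}$. The minimum removes mass at most $\E e^{\ell(X-1)}\le2e^{-\ell}$. Make at most $4\ell$ trials, and return $y$ if all fail. The resulting law is within $Ce^{-\ell}$ of $\mu^y$.

\paragraph{The bounces.}
Cap the bounce rate at one and simulate by thinning a unit-rate Poisson process. This takes $\mathcal O(1)$ queries in expectation. Strong log-concavity of $\mu^y$ gives $\norm{q_t-z}_{L^\ell}\le C\sqrt{\eta d\ell}$ along the exact motion. Since $v_t$ is an independent Gaussian,
\[
\norm{v_t\cdot F_t}_{L^\ell}\le CL\eta\ell\sqrt d\le e^{-1}.
\]
The capped and exact motions can thus be coupled to agree, except with probability at most $\int_0^{t_\star}\E(v_t\cdot F_t-1)_+\dd t\le4e^{-\ell}$.

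\paragraph{Total error and cost.}
Let $\epsilon_1(q,p)\in[0,1]$ be the total variation distance between the implemented and exact one-step kernels. We have shown that $\int\epsilon_1\dd\pi\le Ce^{-\ell}$. Now start from $\rho_0\otimes\mathcal N(0,I)$. Every exact iterate has a density with $L^2(\pi)$ norm at most $1+\chi_0$. Telescoping, the Cauchy--Schwarz inequality and Proposition~\ref{prop:chain} bound the error after $N$ steps by
\[
\chi_0e^{-c\delta N/B^2}+CN(1+\chi_0)e^{-\ell/2}.
\]
Take $N=\lceil CB^2\ell/\delta\rceil=\mathcal O(B^2\sqrt\kappa\,d^{1/4}\ell^2)$. The error is at most $\varepsilon$ when the constant in $\ell$ is large enough. Each step uses $\mathcal O(\ell)$ queries in expectation, regardless of the potential. \qed

\end{document}
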